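\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Step-Size Conditions for Distributed Optimization of a\\ Convex Sum of Non-Smooth, Non-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a time-varying network minimize a convex sum of private, non-convex functions by consensus and projected subgradient steps. Gade and Vaidya showed that the iterates converge to a minimizer when the local gradients are Lipschitz, the feasible set is compact, and the non-summable steps $\alpha_k$ are square summable. We allow non-smooth local functions and unbounded feasible sets, and we find the condition that replaces square summability. For weakly convex local functions it is $\sum_k\alpha_k^{3/2}<\infty$. In particular, steps of order $k^{-q}$ guarantee convergence exactly when $2/3<q\le1$. The best worst-case error after $T$ non-increasing steps is then of order $T^{-1/3}$, whereas convex or smooth local functions give $T^{-1/2}$. Both facts are instances of one formula, which we show to be sharp over a two-parameter range of H\"older classes.
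\end{abstract}

\section{Introduction}
In distributed optimization, $S$ agents seek a minimizer of $f=\sum_{J=1}^Sf_J$ over a convex set $\X$, and only agent $J$ knows $f_J$. When every $f_J$ is convex, the distributed projected subgradient method converges to a minimizer under the classical rule $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ \cite{ram}; see \cite{wu} for recent last-iterate rates. Gade and Vaidya \cite[Theorem 5]{gv} showed that convexity of the sum is enough, provided that the local gradients are bounded and Lipschitz, $\X$ is compact, and the steps are non-increasing. Choi and Kim \cite{choi} treat smooth local functions with a strongly convex sum. The general non-convex theory \cite{bj,zy,swenson} gives convergence to the \emph{set} of stationary points, which does not imply that the iterates have a limit. For non-smooth weakly convex $f_J$, the closest work is that of Chen, Garcia and Shahrampour \cite{cgs}. Without assuming a convex sum, they prove convergence of Moreau envelope values, a stationarity rate $\tilde O(T^{-1/4})$, and local linear convergence near a sharp minimizer. These results leave open whether the theorem of \cite{gv} holds without Lipschitz gradients.

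In this report we show that it does not hold under the classical step rule, and that it does hold under a different rule. We describe the local functions by two moduli. The first, $\omega$, bounds their failure to be convex. The second, $\sigma$, bounds the variation of their subgradients, and need not vanish at zero. We prove that all agents converge to one minimizer whenever
\begin{equation}\label{eq:rule}
\sum_k\alpha_k=\infty\quad\text{and}\quad\sum_k\alpha_k\,\mu(\alpha_k)<\infty,
\qquad\text{where}\quad
\mu(\delta)=\inf_{r\ge\delta}\Big\{\omega(r)+\frac{\delta\,\sigma(\delta)}{r}\Big\}.
\end{equation}
The set $\X$ and the subgradients may be unbounded, and the steps need not be monotone. For Lipschitz gradients \eqref{eq:rule} is the classical rule, so the theorem of \cite{gv} is a special case.

For $\omega(r)=r^a$ and $\sigma(r)=r^b$, with $0\le b\le a\le1$ and $a>0$, the function $\mu$ is of order $\delta^\theta$ near zero, where
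\begin{equation}\label{eq:theta}
\theta=\frac{a(1+b)}{1+a}.
\end{equation}
For each of these classes we prove that \eqref{eq:rule} is also \emph{necessary} among non-increasing steps, and that the best worst-case error of the method with such steps is of order $T^{-\theta/(1+\theta)}$. The main cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Local functions & $(a,b)$ & Second condition in \eqref{eq:rule} & Error\\
\hline
Lipschitz gradients & $(1,1)$ & $\sum\alpha_k^2<\infty$ & $T^{-1/2}$\\
H\"older gradients & $(a,a)$ & $\sum\alpha_k^{1+a}<\infty$ & $T^{-a/(1+a)}$\\
Weakly convex, H\"older gradients & $(1,b)$ & $\sum\alpha_k^{(3+b)/2}<\infty$ & $T^{-(1+b)/(3+b)}$\\
Weakly convex, Lipschitz & $(1,0)$ & $\sum\alpha_k^{3/2}<\infty$ & $T^{-1/3}$\\
\hline
\end{tabular}
\end{center}
All our counterexamples are planar, with one exception. When $b=0$, the example that covers every non-increasing sequence violating \eqref{eq:rule} is infinite-dimensional. Its planar version loses one logarithm, which makes no difference for steps of order $k^{-q}$.

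\subsection{Motivating Example -- Partitioning a Non-Smooth Function}\label{sec:example}
To protect privacy, \cite{gv} proposes splitting a convex cost into non-convex parts. Consider a cost $2\phi(u)$ on the $(t,u)$-plane, where $\phi$ is the absolute value rounded off on an interval of width $\delta$. Split it into $\phi+p$ and $\phi-p$, where
\[
p(t,u)=\kappa\,\delta\,\psi(u/\delta)\sin(t/\sqrt\delta),
\]
$\psi$ is a smoothed sign function, and $\kappa>0$ is a small constant. The curvature of $\phi$ absorbs the large second derivatives of $p$, so both parts are weakly convex uniformly in $\delta$. Their $t$-derivatives cancel when they are evaluated at the same point. Evaluated at $(t,\delta)$ and $(t,-\delta)$, they add up to a quantity of order $\sqrt\delta$.

Agents using steps $\alpha_k$ disagree by about $\alpha_k$. This suggests that their average can drift by $\alpha_k^{3/2}$ per iteration in a direction along which $f$ is constant. We prove that the drift is never worse than this, and that it can be sustained.

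\subsection{Notation}
The decision variable lies in a real Hilbert space $\HH$. The main case is $\HH=\R^D$, where weak convergence is ordinary convergence. The state of agent $J$ at iteration $k$ is $x^J_k$. We write
\[
\bar x_k=\frac1S\sum_Jx_k^J,\qquad \delta_k=\max_J\|x^J_k-\bar x_k\|,\qquad E_k(y)=\sum_J\|x_k^J-y\|^2 .
\]
The optimal value is $f^*$, the set of minimizers is $\X^*$, and $\Delta_k=f(\bar x_k)-f^*$. Projection onto $\X$ is denoted by $\mathcal P_\X$.

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Every modulus satisfies
\begin{equation}\label{eq:sub}
\omega(cr)\le c\,\omega(r)\qquad(c\ge1),
\end{equation}
so $\omega(r)/r$ is non-increasing.

\subsection{Organization}
Section~\ref{sec:problem} gives the assumptions and the algorithm. Section~\ref{sec:analysis} proves convergence, and then treats the rate (Section~\ref{sec:rate}) and the matching lower bounds (Section~\ref{sec:sharp}). Section~\ref{sec:discussion} discusses the scope of the results and their use in privacy schemes.

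\section{Problem Formulation and Algorithm}\label{sec:problem}
The agents hold functions $f_J:\X\to\R$ and wish to minimize $f=\sum_Jf_J$ over $\X$. Fix moduli $\omega$ and $\sigma$ with $\omega(0)=0$ and $\omega\le\sigma$ on $[0,1]$. We allow $\sigma(0)>0$.

\begin{assumption}[Objective Functions]\label{as:f}
The sum $f$ is convex and attains its minimum on $\X$.
\end{assumption}

\begin{assumption}[Decision Set]\label{as:X}
The set $\X\subseteq\HH$ is non-empty, closed and convex.
\end{assumption}

\begin{assumption}[Local Regularity]\label{as:reg}
For each $J$ and $x\in\X$, agent $J$ has a non-empty set $G_J(x)\subseteq\HH$ of subgradients. There is a constant $N$ such that, for all $x,y\in\X$, $g\in G_J(x)$ and $g'\in G_J(y)$, with $\rho=\|y-x\|$,
\begin{align}
f_J(y)&\ge f_J(x)+\ip{g}{y-x}-N\rho\,\omega(\rho),\label{eq:L}\\
\|g-g'\|&\le N\sigma(\rho).\label{eq:U}
\end{align}
\end{assumption}

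If the gradients $\nabla f_J$ have modulus of continuity $N\omega$, the assumption holds with $\sigma=\omega$. The setting of \cite{gv} is $\omega(r)=\sigma(r)=r$. A function is \emph{weakly convex} if adding a multiple of $\|x\|^2$ makes it convex. Weakly convex functions with bounded subgradients satisfy the assumption with $\omega(r)=r$ and $\sigma\equiv1$.

\begin{assumption}[Mixing]\label{as:mix}
The weight matrices $B_k$ are doubly stochastic. There are $\Gamma\ge1$ and $\nu\in(0,1)$ such that every entry of $B_kB_{k-1}\cdots B_j$ is within $\Gamma\nu^{k-j+1}$ of $1/S$, for all $k\ge j\ge0$.
\end{assumption}

For doubly stochastic matrices whose positive entries are at least some $\eta>0$, this holds in two standard situations. One is that each $B_k$ is scrambling, meaning that any two rows have a positive entry in a common column \cite{seneta}. This is the case analyzed in \cite{gv}. The other is that the diagonals are positive and the union of the communication graphs over every $Q$ consecutive iterations is strongly connected \cite{ram}.

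We record some consequences of the definitions. Exchanging $x$ and $y$ in \eqref{eq:L} and using \eqref{eq:U} gives
\begin{equation}\label{eq:upper}
f_J(y)\le f_J(x)+\ip{g}{y-x}+N\rho\big(\omega(\rho)+\sigma(\rho)\big).
\end{equation}
Fix $x^*\in\X^*$. By \eqref{eq:sub} and \eqref{eq:U} there is a constant $L$ with
\begin{equation}\label{eq:growth}
\|g\|\le L(1+\|x-x^*\|)\qquad\text{for all }J,\ x\in\X,\ g\in G_J(x).
\end{equation}
Hence each $f_J$ is Lipschitz on bounded subsets of $\X$.

Since $\mu(\delta)=\inf_{c\ge1}\{\omega(c\delta)+\sigma(\delta)/c\}$, the function $\mu$ is positive, concave and non-decreasing on $(0,\infty)$, and it satisfies \eqref{eq:sub}. For $0<\delta\le1$, the solution $r$ of $r\omega(r)=\delta\sigma(\delta)$ is at least $\delta$. It is the point where the increasing and decreasing terms in \eqref{eq:rule} are equal, so
\begin{equation}\label{eq:balance}
\omega(r)\le\mu(\delta)\le2\omega(r)\qquad\text{when }r\omega(r)=\delta\sigma(\delta).
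\end{equation}
For power moduli this gives \eqref{eq:theta}.

\subsection{Algorithm}
We study the method of \cite{ram,gv} without modification. Each agent may use any of its subgradients at any iteration.

\begin{algorithm}[h]
\caption{Consensus and projected subgradient descent}\label{alg}
\begin{algorithmic}[1]
\State Input: points $x_0^1,\dots,x_0^S\in\X$ and steps $\alpha_k>0$
\For{$k=0,1,2,\dots$ and each agent $J$}
\State $v_k^J=\sum_IB_k[J,I]\,x_k^I$
\State $x^J_{k+1}=\mathcal P_\X\big[v_k^J-\alpha_kg_k^J\big]$, where $g_k^J\in G_J(v_k^J)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
We use two classical facts. The first is a deterministic case of the Robbins--Siegmund theorem \cite{rs}, and the second is Opial's lemma \cite{opial}.

\begin{lemma}\label{lem:rs}
Let $a_k,b_k,c_k\ge0$ satisfy $a_{k+1}\le a_k-b_k+c_k$ and $\sum c_k<\infty$. Then $a_k$ converges and $\sum b_k<\infty$.
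\end{lemma}

\begin{lemma}\label{lem:opial}
Let $Y\subseteq\HH$ be non-empty. Suppose that $\|z_k-y\|$ converges for every $y\in Y$, and that every weak subsequential limit of $(z_k)$ lies in $Y$. Then $z_k$ converges weakly to a point of $Y$.
\end{lemma}

Assumptions~\ref{as:f}--\ref{as:mix} are in force until Section~\ref{sec:sharp}. Put
\[
M_k=\Big(1+\max_{j\le k}E_j(x^*)\Big)^{1/2},\qquad d_k=\nu^k+\sum_{j=0}^k\nu^{k-j}\alpha_j .
\]
The letter $C$ denotes constants that may change from line to line. They depend only on $S,N,L,\omega,\sigma,\Gamma,\nu$ and on upper bounds for $M_0$ and $\sup_k\alpha_k$.

As in \cite{ram,gv}, the proof combines a relation between successive iterates with a bound on disagreement. In \cite{gv}, each local gradient is compared with the gradient at $\bar x_k$. That comparison gives nothing for discontinuous subgradients, and the next lemma replaces it. We use the local inequalities only up to an intermediate distance $r$, and the convexity of the sum beyond that distance. The choice of $r$ is the usual balancing in interpolation inequalities of Landau--Kolmogorov type.

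\begin{lemma}\label{lem:key}
Let $\delta>0$, and let $x,y,v^1,\dots,v^S\in\X$ satisfy $\|v^J-x\|\le\delta$ for all $J$. If $g^J\in G_J(v^J)$ and $g=\sum_Jg^J$, then
\[
\ip{g}{y-x}\le f(y)-f(x)+9SN\Big[\mu(\delta)\|y-x\|+\delta\big(\omega(\delta)+\sigma(\delta)\big)\Big].
\]
\end{lemma}

\begin{proof}
Let $z\in\X$ and $\rho=\|z-x\|$. Apply \eqref{eq:L} to the pair $(v^J,z)$ and \eqref{eq:upper} to the pair $(v^J,x)$. Subtracting cancels $f_J(v^J)$, and summing over $J$ gives
\begin{align}
\ip{g}{z-x}&\le f(z)-f(x)+SN\big[(\rho+\delta)\omega(\rho+\delta)+\delta\omega(\delta)+\delta\sigma(\delta)\big]\nonumber\\
&\le f(z)-f(x)+SN\big[4\rho\,\omega(\rho)+5\delta\omega(\delta)+\delta\sigma(\delta)\big].\label{eq:z}
\end{align}
The second line uses $\rho+\delta\le2\max\{\rho,\delta\}$ and \eqref{eq:sub}.

Fix $r\ge\delta$ and let $R=\|y-x\|$. If $R\le r$, take $z=y$ and use $\omega(R)\le\omega(r)$. If $R>r$, take $z=x+(r/R)(y-x)$. The bracket in \eqref{eq:z} is then at most $9r\omega(r)+\delta\sigma(\delta)$, and convexity gives $f(z)-f(x)\le(r/R)(f(y)-f(x))$; now multiply \eqref{eq:z} by $R/r$. In both cases
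\[
\ip{g}{y-x}\le f(y)-f(x)+9SN\Big[R\Big(\omega(r)+\frac{\delta\sigma(\delta)}r\Big)+\delta\big(\omega(\delta)+\sigma(\delta)\big)\Big].
\]
Take the infimum over $r\ge\delta$.
\end{proof}

\begin{lemma}\label{lem:iterate}
For every $y\in\X$ and every positive $\delta\ge\delta_k$,
\[
E_{k+1}(y)\le E_k(y)-2\alpha_k\big(f(\bar x_k)-f(y)\big)+C\alpha_k\Big[\mu(\delta)\|\bar x_k-y\|+\delta(M_k+\delta)+\alpha_kM_k^2\Big].
\]
\end{lemma}

\begin{proof}
Each $v_k^J$ is a convex combination of the $x_k^I$. Hence $v_k^J\in\X$, $\|v_k^J-\bar x_k\|\le\delta$ and $\|v_k^J-x^*\|\le M_k$. By \eqref{eq:growth}, $\|g_k^J\|\le2LM_k$. Jensen's inequality and double stochasticity give $\sum_J\|v_k^J-y\|^2\le E_k(y)$. Since $\mathcal P_\X$ is non-expansive,
\[
E_{k+1}(y)\le E_k(y)+2\alpha_k\Big\langle\sum_Jg_k^J,\,y-\bar x_k\Big\rangle+2\alpha_k\sum_J\ip{g_k^J}{\bar x_k-v_k^J}+\alpha_k^2\sum_J\|g_k^J\|^2 .
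\]
The last two terms are at most $C\alpha_kM_k\delta$ and $C\alpha_k^2M_k^2$. Bound the first inner product by Lemma~\ref{lem:key}, and use $\omega(\delta)+\sigma(\delta)\le C(1+\delta)$.
\end{proof}

\begin{lemma}\label{lem:dis}
For all $k$, $\delta_k\le CM_kd_k$ and $\|\bar x_{k+1}-\bar x_k\|\le2LM_k\alpha_k$.
\end{lemma}

\begin{proof}
Let $\xi_j^J=x_{j+1}^J-v_j^J$. Since $v_j^J\in\X$, we have $\|\xi^J_j\|\le\alpha_j\|g_j^J\|\le2LM_j\alpha_j$. The consensus step preserves the average, which proves the second bound. Regarding $x_k$ and $\xi_j$ as columns indexed by the agents, we have
\[
x_k=B_{k-1}\cdots B_0\,x_0+\sum_{j<k}B_{k-1}\cdots B_{j+1}\,\xi_j ,
\]
where an empty product is the identity. Subtract the average and apply Assumption~\ref{as:mix}:
\[
\delta_k\le\Gamma\nu^k\sum_I\|x_0^I-x^*\|+\Gamma\sum_{j<k}\nu^{k-1-j}\sum_I\|\xi_j^I\|\le CM_kd_k.\qedhere
\]
\end{proof}

Suppose that the steps are bounded, so that $\alpha_k\le d_k\le C$. In Lemma~\ref{lem:iterate} take $\delta=C_1M_kd_k$, where $C_1\ge1$ is a constant valid in Lemma~\ref{lem:dis}. Since $\mu(\delta)\le C_1M_k\mu(d_k)$, we obtain, for all $y\in\X$,
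\begin{equation}\label{eq:main}
E_{k+1}(y)\le E_k(y)-2\alpha_k\big(f(\bar x_k)-f(y)\big)+C\alpha_k\Big[M_k\,\mu(d_k)\|\bar x_k-y\|+M_k^2d_k\Big].
\end{equation}
Also $d_k\le C\mu(d_k)$, because $d_k$ is bounded and $\mu(r)/r$ is non-increasing.

\begin{claim}[Boundedness and Consensus]\label{cl}
If $\sum\alpha_k\mu(\alpha_k)<\infty$, then $\sum\alpha_k\mu(d_k)<\infty$, $\sup_kM_k<\infty$ and $\delta_k\to0$.
\end{claim}

\begin{proof}
The function $r\mu(r)$ is positive and increasing, so $\alpha_k\to0$ and hence $d_k\to0$. Since $d_k\ge\alpha_k$, \eqref{eq:sub} gives $\alpha_k\mu(d_k)\le d_k\mu(\alpha_k)$. Monotonicity of $\mu$ gives $\alpha_j\mu(\alpha_k)\le\alpha_j\mu(\alpha_j)+\alpha_k\mu(\alpha_k)$. Therefore
\[
\sum_k\alpha_k\mu(d_k)\le\sum_k\nu^k\mu(\alpha_k)+\frac2{1-\nu}\sum_k\alpha_k\mu(\alpha_k)<\infty .
\]
Take $y=x^*$ in \eqref{eq:main}, and use $\Delta_k\ge0$ and $\|\bar x_k-x^*\|\le M_k$. This yields
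\[
M_{k+1}^2\le\big(1+C\alpha_k\mu(d_k)\big)M_k^2 ,
\]
so $M_k$ is bounded. Lemma~\ref{lem:dis} now gives $\delta_k\to0$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:f}--\ref{as:mix} hold, and let the steps satisfy \eqref{eq:rule}. Then there is a point $x^\infty\in\X^*$ such that, for every agent $J$, the iterates $x_k^J$ of Algorithm~\ref{alg} converge weakly to $x^\infty$ and $f(x^J_k)\to f^*$. In particular, if $\HH=\R^D$ then $\|x_k^J-x^\infty\|\to0$.
\end{theorem}

\begin{proof}
By Claim~\ref{cl} the iterates are bounded. For each $y\in\X^*$, \eqref{eq:main} therefore gives a constant $C_y$ with
\[
E_{k+1}(y)\le E_k(y)-2\alpha_k\Delta_k+C_y\,\alpha_k\mu(d_k).
\]
By Lemma~\ref{lem:rs}, $E_k(y)$ converges and $\sum\alpha_k\Delta_k<\infty$. Since $0\le E_k(y)-S\|\bar x_k-y\|^2\le S\delta_k^2\to0$, the distance $\|\bar x_k-y\|$ converges as well.

Next we show that $\Delta_k\to0$, by the kind of argument used for the centralized method in \cite{ais}. The function $f$ is Lipschitz on bounded sets, so Lemma~\ref{lem:dis} gives $|\Delta_{k+1}-\Delta_k|\le K\alpha_k$ for some $K$. Thus
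\[
|\Delta_{k+1}^2-\Delta_k^2|\le2K\alpha_k\Delta_k+K^2\alpha_k^2 .
\]
The right side is summable, because $\alpha_k^2\le C\alpha_k\mu(d_k)$. So $\Delta_k$ has a limit. The limit is zero, since $\sum\alpha_k\Delta_k<\infty$ and $\sum\alpha_k=\infty$.

The sets $\{x\in\X:f(x)\le f^*+\epsilon\}$ are closed and convex, hence weakly closed. Every weak subsequential limit of $\bar x_k$ therefore lies in $\X^*$. By Lemma~\ref{lem:opial}, $\bar x_k$ converges weakly to some $x^\infty\in\X^*$. Both conclusions pass from $\bar x_k$ to $x_k^J$ because $\delta_k\to0$.
\end{proof}

\subsection{Rate of Convergence}\label{sec:rate}
Define $\hat\alpha_k$ and $\varepsilon_k$ by
\begin{equation}\label{eq:hat}
(k+1)\,\hat\alpha_k\,\mu(\hat\alpha_k)=1,\qquad\varepsilon_k=\mu(\hat\alpha_k).
\end{equation}
For power moduli, $\hat\alpha_k$ is of order $k^{-1/(1+\theta)}$ and $\varepsilon_k$ is of order $k^{-\theta/(1+\theta)}$. To bound the last iterate we compare with earlier iterates, as in \cite{sz}, over dyadic windows, as in \cite{jnn}.

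\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:f}--\ref{as:mix} hold with $\X$ bounded, and let $c_1\hat\alpha_k\le\alpha_k\le c_2\hat\alpha_k$ for constants $c_1,c_2>0$. Let $\tilde x_T^J$ be the mean of $x_k^J$ over $T/2\le k\le T$. Then, for all $T\ge4$ and all $J$,
\[
f(\tilde x_T^J)-f^*\le C\varepsilon_T,\qquad f(x_T^J)-f^*\le C(\varepsilon_T+\hat\alpha_T\log T),
\]
where $C$ may also depend on $c_1$, $c_2$ and the diameter of $\X$. For power moduli with $\theta<1$, both bounds are $O(T^{-\theta/(1+\theta)})$.
\end{theorem}

\begin{proof}
The sequence $\hat\alpha_k$ decreases, while $(k+1)\hat\alpha_k=1/\varepsilon_k$ does not decrease. Hence $\hat\alpha_j\le(1+k-j)\hat\alpha_k$ for $j\le k$, and $\nu^k\le C/(k+1)\le C\hat\alpha_k$. It follows that $d_k\le C\hat\alpha_k$. Also $M_k\le C$.

Write $\alpha=\hat\alpha_T$ and $\varepsilon=\varepsilon_T$, so that $(T+1)\alpha\varepsilon=1$ and $\alpha\le C\varepsilon$. For $T/2\le k\le T$ we have $c_1\alpha\le\alpha_k\le2c_2\alpha$ and $\delta_k\le C\alpha$. In particular $f(x_k^J)-f^*\le\Delta_k+C\alpha$. For these $k$, \eqref{eq:main} becomes
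\begin{equation}\label{eq:window}
E_{k+1}(y)\le E_k(y)-2\alpha_k\big(f(\bar x_k)-f(y)\big)+C\alpha\big(\varepsilon\|\bar x_k-y\|+\alpha\big).
\end{equation}
Sum \eqref{eq:window}, with $y=x^*$, over any block of at least $T/8$ consecutive indices in $[T/2,T]$. The mean of $\Delta_k$ over the block is then at most $C(1/(T\alpha)+\varepsilon+\alpha)\le C\varepsilon$. The first bound follows by convexity of $f$.

For the second bound, let $W_j=\{k:2^j\le T+1-k<2^{j+1}\}$ and $\Delta^{(j)}=\min_{k\in W_j}\Delta_k$ for $0\le j\le l$, where $T/8<2^l\le T/4$. These windows lie in $[T/2,T]$. We have $\Delta^{(0)}=\Delta_T$, and $\Delta^{(l)}\le C\varepsilon$ by the previous paragraph. We claim that
\begin{equation}\label{eq:dyadic}
\Delta^{(j-1)}-\Delta^{(j)}\le C(2^j\alpha\varepsilon^2+\alpha)\qquad(1\le j\le l).
\end{equation}
We may assume that the left side is positive. Let $k_0\in W_j$ attain $\Delta^{(j)}$, and put $y=\bar x_{k_0}$, $k_1=\max W_{j-1}$ and $n=2^j$. There are at most $2n$ indices $k\in[k_0,k_1]$, and $f(\bar x_k)\ge f(y)$ for each of them. Let $A^2$ be the largest value of $E_k(y)$ over these indices. Then $\|\bar x_k-y\|\le A$ there, and $E_{k_0}(y)\le C\alpha^2$. Summing \eqref{eq:window} from $k_0$ gives both
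\[
A^2\le Cn\alpha(\varepsilon A+\alpha)\qquad\text{and}\qquad n\alpha\big(\Delta^{(j-1)}-\Delta^{(j)}\big)\le Cn\alpha(\varepsilon A+\alpha).
\]
The first inequality implies $A\le C(n\alpha\varepsilon+\sqrt n\,\alpha)$. Inserting this in the second, and using $2\sqrt n\,\varepsilon\le n\varepsilon^2+1$, proves \eqref{eq:dyadic}. Summing over $j$ gives $\Delta_T\le C(\varepsilon+T\alpha\varepsilon^2+\alpha\log T)\le C(\varepsilon+\alpha\log T)$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
Both lower bounds use oscillating terms like the one in Section~\ref{sec:example}. We work in $\HH=\R\times\U$, where $\U$ is $\R$ or $\ell^2$, and write points as $z=(t,u)$. The decision set is
\[
\X=[-1,1]\times\{u:\|u\|\le1\}.
\]
Projection onto $\X$ acts separately on $t$ and $u$, and commutes with the reflection $u\mapsto-u$.

A \emph{profile} is a $C^2$ function $P$ on $\HH$ with $\|\nabla P\|\le1$ and $\|\nabla^2P\|\le1$, together with a closed set $Z\subseteq\U$ such that $\nabla_uP(t,u)=0$ for $u\notin Z$. Given $0<h\le1$ and $\omega(h)\le s\le\sigma(h)$, let $r\ge h$ solve $r\omega(r)=hs$. The \emph{ripple} with parameters $(h,s)$ is
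\begin{equation}\label{eq:ripple}
p(t,u)=hs\,P(t/r,u/h).
\end{equation}
It satisfies $\partial_tp(t,u)=\omega(r)(\partial_tP)(t/r,u/h)$, as well as $\|\nabla p\|\le s$ and $\|\nabla^2p\|\le s/h$.

\begin{lemma}\label{lem:ripple}
Let $p$ be a ripple.
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla p(z)-\nabla p(z')\|\le2\sigma(\|z-z'\|)$ for all $z,z'$.
\item Let $\phi:\U\to\R$ be continuous and convex, and suppose that $\phi(u)-\frac s{2h}\|u\|^2$ is convex near each point of $hZ$. Then each of the functions $F(t,u)=\phi(u)\pm p(t,u)$ satisfies \eqref{eq:L} on $\HH$ with $N=2$, for the subgradients $g=(0,\zeta)\pm\nabla p(t,u)$, $\zeta\in\partial\phi(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=(t,u)$, $z'=(t',u')$ and $\rho=\|z-z'\|$. The left side of (i) is at most $s\min\{2,\rho/h\}\le2\sigma(h)\min\{1,\rho/h\}\le2\sigma(\rho)$.

For (ii), the Hessian form of $p$ in a direction $(\tau,\upsilon)$ has absolute value at most
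\[
hs\Big(\frac{\tau^2}{r^2}+\frac{\|\upsilon\|^2}{h^2}\Big)=\frac{\omega(r)}r\tau^2+\frac sh\|\upsilon\|^2 .
\]
On the open set where $u\notin hZ$, the last term can be omitted. By the hypothesis on $\phi$, the function $F+\frac{\omega(r)}{2r}t^2$ is therefore convex near every point, and so it is convex. The directional derivatives of $F$ at $z$ are bounded below by $\ip g\cdot$. Consequently
\begin{equation}\label{eq:rem}
\mathcal R(z'):=F(z')-F(z)-\ip g{z'-z}\ge-\frac{\omega(r)}{2r}(t'-t)^2 .
\end{equation}
If $\rho\le r$, the right side is at least $-\rho\,\omega(\rho)/2$, by \eqref{eq:sub}. If $\rho>r$, we use \eqref{eq:rem} only at $(t,u')$, where it gives $\mathcal R(t,u')\ge0$. Since $|\partial_t\mathcal R|\le2\omega(r)$, we get $\mathcal R(z')\ge-2\omega(r)\rho\ge-2\rho\,\omega(\rho)$.
\end{proof}

We first show that the step condition cannot be weakened. The construction places a ripple at every dyadic scale, with a phase that depends on $u$. The disagreement between the agents then determines the direction in which their average moves.

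\begin{theorem}\label{th:nec}
Let $(\alpha_k)$ be positive and non-increasing. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\sigma=\omega$, $\U=\R$, and $\sum\alpha_k\mu(\alpha_k)=\infty$;
\item $\sigma(r)=r^b$ with $0<b\le1$, $\U=\R$, and $\sum\alpha_k\mu(\alpha_k)=\infty$;
\item $\sigma\equiv1$, $\U=\ell^2$, and $\sum\alpha_k\mu(\alpha_k)=\infty$;
\item $\sigma\equiv1$, $\omega(r)=r^a$ with $0<a\le1$, $\U=\R$, and $\sum\alpha_k^{1+\theta}/\log(2+1/\alpha_k)=\infty$.
\end{enumerate}
Then there is an instance with four agents on $\X$, satisfying Assumptions~\ref{as:f}--\ref{as:mix}, and a run of Algorithm~\ref{alg} in which $\bar x_k$ equals each of $(0,0)$ and $(1/2,0)$ infinitely often. The local functions do not depend on the steps. In (a) and (b) they are differentiable and the weights vary with $k$. In (c) and (d) the weight matrix is fixed and the run uses a particular choice of subgradients.
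\end{theorem}

\begin{proof}
\emph{The ripples.} For $n\ge1$ let $h_n=2^{-n}$. Let $e_n$ be the $n$th basis vector if $\U=\ell^2$, and let $e_n=1$ if $\U=\R$. Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/100]$ and $0$ on $[1/25,\infty)$. Put
\[
V_n(t,u)=\chi(\|u-e_n\|^2)\sin\big(t+10\pi\ip{e_n}u\big),\qquad P_n(t,u)=\kappa\big(V_n(t,u)-V_n(t,-u)\big).
\]
For a small absolute constant $\kappa>0$, each $P_n$ is a profile, with $Z_n$ the union of the closed balls of radius $1/5$ about $\pm e_n$.

Let $s_n=\sigma(h_n)$ in cases (a)--(c), and $s_n=\max\{n^{-2},h_n^a\}$ in case (d). Let $p_n$ be the ripple with profile $P_n$ and parameters $(h_n,s_n)$. Write $r_n$ for the corresponding value of $r$, and put $m_n=\omega(r_n)$. By \eqref{eq:balance}, and because $\theta=a/(1+a)\le1/2$ in case (d),
\begin{equation}\label{eq:mn}
m_n\ge\mu(h_n)/2\quad\text{in (a)--(c)},\qquad m_n=(h_ns_n)^\theta\ge h_n^\theta/n\quad\text{in (d)}.
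\end{equation}
The function $p_n$ is odd in $u$ and is supported in the shell $0.8h_n\le\|u\|\le1.2h_n$. These shells are disjoint.

\medskip\noindent\emph{The convex part.} In each case we give an even convex function $\phi$ for which the conclusion of Lemma~\ref{lem:ripple}(ii) holds for every $p_n$.
\begin{enumerate}[label=(\alph*)]
\item Take $\phi(u)=u^2$. Since $\sigma=\omega$, integrating Lemma~\ref{lem:ripple}(i) shows that $\pm p_n$ already satisfies \eqref{eq:L} with $N=2$. Adding a convex function preserves this.
\item Take $\phi(u)=(2/b)|u|^{1+b}$. Then $\phi'$ is $b$-H\"older, and $\phi''(u)\ge h_n^{b-1}=s_n/h_n$ for $0<|u|<2h_n$.
\item Take $\phi=5\sup_n\phi_n$, where $\phi_n(u)=3|\ip{e_n}u|+(h_n^2+\|u\|^2)^{1/2}-h_n$. This function is convex and $20$-Lipschitz. On the open balls of radius $h_n/4$ about $\pm h_ne_n$ we have $\phi_n\ge9h_n/4$, while $\phi_j\le3h_n/4+\|u\|\le2h_n$ for $j\ne n$. On these balls, therefore, $\phi=5\phi_n$, and its Hessian is at least $5h_n^2(h_n^2+\|u\|^2)^{-3/2}\ge1/h_n$ times the identity.
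\item Take $\phi(0)=\phi'(0)=0$, with $\phi''=s_n/h_n$ on $3h_n/4<|u|<5h_n/4$ and $\phi''=0$ elsewhere. Then $|\phi'|\le\sum s_n<\infty$.
\end{enumerate}
In each case $\phi$ is minimal at $0$, and its subgradients satisfy \eqref{eq:U} on the unit ball for some $N$.

\medskip\noindent\emph{The instance.} Let $p=\sum_np_n$, and let
\[
f_1=2\phi+p,\qquad f_2=2\phi-p,
\]
with subgradients $(0,2\zeta)\pm\sum_n\nabla p_n$, $\zeta\in\partial\phi(u)$. Given two points, there are indices $n\ne n'$ such that all other ripples vanish at both points, together with their gradients. At these two points $2\phi\pm p$ agrees with $(\phi\pm p_n)+(\phi\pm p_{n'})$, and so do the subgradients. Hence \eqref{eq:L} holds with $N=4$, and \eqref{eq:U} follows from Lemma~\ref{lem:ripple}(i). When $\sigma(0)=0$, \eqref{eq:L} and \eqref{eq:upper} show that these subgradients are gradients.

In cases (a) and (b) let $f_3=-u$ and $f_4=u$. In cases (c) and (d) let $f_3=f_4=\|u\|$, with the convex subdifferential. The sum $f$ is $4\phi(u)$ or $4\phi(u)+2\|u\|$. It is convex, and minimal on $[-1,1]\times\{0\}$. The weights are
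\[
B_k=\begin{bmatrix}
\frac14&\frac14&\frac14+\lambda_k&\frac14-\lambda_k\\[2pt]
\frac14&\frac14&\frac14-\lambda_k&\frac14+\lambda_k\\[2pt]
\frac14&\frac14&\frac14&\frac14\\[2pt]
\frac14&\frac14&\frac14&\frac14
\end{bmatrix},\qquad0\le\lambda_k\le\tfrac18,
\]
with $\lambda_k=1/8$ for all $k$ in cases (c) and (d). These matrices are doubly stochastic with all entries at least $1/8$, so Assumption~\ref{as:mix} holds.

\medskip\noindent\emph{The run.} Start all agents at the origin, and put $\beta_k=\min\{\alpha_k,1\}$. We maintain
\begin{equation}\label{eq:inv}
v_k^1=(t_k,u_k),\qquad v_k^2=(t_k,-u_k),\qquad v_k^3=v_k^4=\bar x_k=(t_k,0).
\end{equation}
Suppose that this holds at iteration $k$. Since $f_2(t,u)=f_1(t,-u)$, agents 1 and 2 may use reflected subgradients. They then move to points of the form $(t',\pm u')$, where $t'$ is the projection of $t_k-\alpha_k\partial_tp(t_k,u_k)$ onto $[-1,1]$. Agents 3 and 4 move to $(t_k,\pm w_k)$. In cases (a) and (b), $w_k=\beta_k$. In cases (c) and (d), opposite subgradients of $\|u\|$ at $0$ produce any prescribed $w_k$ with $\|w_k\|\le\beta_k$. So \eqref{eq:inv} holds at iteration $k+1$, with
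\[
t_{k+1}=(t_k+t')/2,\qquad u_{k+1}=2\lambda_{k+1}w_k .
\]
By choosing $\lambda_{k+1}$ in (a) and (b), or $w_k$ in (c) and (d), we can make $u_{k+1}$ equal to any $ce_n$ with $0\le c\le\beta_k/4$. This choice does not affect $t_{k+1}$. Note that $t_1=0$.

For $k\ge1$ define $n=n(k)$ by $\beta_k/10<h_n\le\beta_k/5$. Since $\beta_k\le\beta_{k-1}$, we may take $u_k=\gamma h_ne_n$ for any $\gamma\in[0.9,1.1]$. At such a point
\[
\partial_tp(t_k,u_k)=\kappa m_n\cos(t_k/r_n+10\pi\gamma),
\]
and the cosine takes every value in $[-1,1]$ as $\gamma$ varies. Thus from $t_k\in[0,1/2]$ we can reach any $t_{k+1}\in[0,1/2]$ with
\[
|t_{k+1}-t_k|\le\tfrac12\kappa\,\alpha_km_{n(k)} .
\]
The projection does not interfere, because $t'=2t_{k+1}-t_k\in[-1,1]$.

Finally, $h_{n(k)}\ge\alpha_k/(10\max\{1,\alpha_0\})$ and $n(k)\le\log_2(10/\beta_k)$. By \eqref{eq:mn} and \eqref{eq:sub}, the hypothesis gives $\sum_k\alpha_km_{n(k)}=\infty$ in each case. We can therefore move $t_k$ from $0$ to $1/2$ in finitely many iterations, then back to $0$, and repeat this forever.
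\end{proof}

\begin{corollary}\label{cor}
Let $\omega(r)=r^a$ and $\sigma(r)=r^b$, with $0\le b\le a\le1$ and $a>0$.
\begin{enumerate}[label=(\roman*)]
\item A positive non-increasing step sequence gives the conclusion of Theorem~\ref{th:main} for every instance and every run if and only if $\sum\alpha_k=\infty$ and $\sum\alpha_k^{1+\theta}<\infty$. For $b>0$, this remains true when only instances in $\R^2$ are considered.
\item The steps $\alpha_k=c(k+1)^{-q}$, with $c>0$ and $q\ge0$, give that conclusion for every finite-dimensional instance and every run if and only if $1/(1+\theta)<q\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}. If $\sum\alpha_k<\infty$, take $f_J(t,u)=\epsilon t$ with $0<\epsilon\sum\alpha_k<1$, and start at the origin. The iterates then stay away from the minimizers. The remaining cases follow from Theorem~\ref{th:nec}(b) and (c) for (i), and from (b) and (d) for (ii). At the endpoint of (ii) we use $\sum_{k\ge2}1/(k\log k)=\infty$.
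\end{proof}

The rate of Theorem~\ref{th:rate} cannot be improved either, even with two agents and fixed symmetric weights.

\begin{theorem}\label{th:lower}
Let $T$ be large enough that $\hat\alpha_T\le4$. There is an instance on $[-1,1]^2$ with two agents, differentiable local functions and a fixed symmetric weight matrix, together with initial states, that has the following property. For every positive non-increasing step sequence, every point $z$ in the convex hull of $\{x_k^J:k\le T,\ J=1,2\}$ satisfies
\[
f(z)-f^*\ge c\,\varepsilon_T,
\]
where $c>0$ is an absolute constant. The instance satisfies Assumptions~\ref{as:f}--\ref{as:mix} with $N=6$, $\Gamma=1$, $\nu=1/2$, and with $L$ depending only on $\sigma(1)$.
\end{theorem}

\begin{proof}
Let $\psi:\R\to[-1,1]$ be smooth and odd, with $\psi=1$ on $[1,\infty)$. For an absolute constant $\kappa\in(0,1]$, the function $P(t,u)=\kappa\psi(u)\sin t$ is a profile with $Z=[-1,1]$. Let $p$ be its ripple with $h=\hat\alpha_T/8\le1/2$ and $s=\sigma(h)$, and put $m=\kappa\omega(r)$. By \eqref{eq:balance} and \eqref{eq:sub},
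\[
\kappa\varepsilon_T/16\le m\le\varepsilon_T .
\]
Let $\phi(0)=0$, and let $\phi'(u)$ be the projection of $su/h$ onto $[-2s,2s]$. With $K=1+3\sigma(1)$, define
\[
f_1(t,u)=mt-Ku+\phi(u)-p(t,u),\qquad f_2(t,u)=f_1(t,-u),\qquad B_k=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}.
\]
We have $|\phi'(u)-\phi'(u')|\le s\min\{4,|u-u'|/h\}\le4\sigma(|u-u'|)$. So Lemma~\ref{lem:ripple} gives Assumption~\ref{as:reg} with $N=6$. The gradients are bounded in terms of $\sigma(1)$, since $m\le s\le\sigma(1)$. The sum $f=2mt+2\phi(u)$ is convex, and $f^*=-2m$. Moreover
\[
\partial_uf_1\le-K+3s\le-1,\qquad\partial_tf_1=m\big(1-\psi(u/h)\cos(t/r)\big)\in[0,2m].
\]

Start the agents at $(0,\pm1)$. By symmetry their states are $(t_k,\pm w_k)$, and they evaluate gradients at $(t_k,\pm w_k/2)$. By induction, the bound on $\partial_uf_1$ and the monotonicity of the steps give $w_k\ge\min\{1,\alpha_k\}$.

The indices with $\alpha_k\ge2h$ form an initial segment. For these indices $w_k/2\ge h$, so $\partial_tf_1(0,w_k/2)=0$ and the first coordinate remains $0$. Each later iteration lowers $t_k$ by at most $4mh$. Hence, for $k\le T$,
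\[
t_k\ge-4mhT\ge-T\hat\alpha_T\varepsilon_T/2\ge-1/2 .
\]
Every point with $t\ge-1/2$ has $f-f^*\ge m\ge\kappa\varepsilon_T/16$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The function $\mu$ measures the bias in the summed subgradient that a given disagreement can cause, and it determines both the admissible steps and the rate. The steps \eqref{eq:hat}, which give the best rate, just fail \eqref{eq:rule}, since $\hat\alpha_k\mu(\hat\alpha_k)=1/(k+1)$.

Our lower bounds concern Algorithm~\ref{alg} with non-increasing steps. They do not apply to methods that perform many consensus steps per subgradient. In Theorem~\ref{th:nec} it is convergence to a point that fails, since the average moves within $\X^*$. The loss in objective value is the subject of Theorem~\ref{th:lower}. For $b=0$ in a fixed finite dimension, we have not determined the exact condition within the logarithmic gap between Theorem~\ref{th:main} and Theorem~\ref{th:nec}(d).

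\subsection{Privacy}
The two privacy schemes proposed in \cite{gv} behave differently when the private costs are not smooth. We consider only their convergence, and make no claim about how much they conceal.

\subsubsection*{Function Partitioning}
If a convex cost is split into arbitrary weakly convex Lipschitz parts, Theorem~\ref{th:main} gives convergence for non-summable steps with $\sum\alpha_k^{3/2}<\infty$. By Corollary~\ref{cor}, the classical rule is not enough. For example, $\alpha_k=(k+1)^{-0.6}$ can fail in the plane on a fixed network.

\subsubsection*{Random Function Sharing}
Here $f_J=c_J+R_J$, where the costs $c_J$ are convex and the masks $R_J$ sum to zero. Suppose that the $c_J$ have bounded subgradients, and that the $\nabla R_J$ have modulus of continuity $\omega$. For the $c_J$, the derivation of \eqref{eq:z} with $z=y$ has no terms in $\omega$, and leaves an error $C\delta$. For the $R_J$, Lemma~\ref{lem:key} applies with $\sigma=\omega$. Adding the two bounds gives Lemma~\ref{lem:key} with $\omega$ in place of $\mu$, up to constants. The proof of Theorem~\ref{th:main} then applies unchanged, and shows that $\sum\alpha_k=\infty$ and $\sum\alpha_k\omega(\alpha_k)<\infty$ suffice. In particular, masks with Lipschitz gradients preserve the classical rule even for non-smooth costs.

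Some quantitative smoothness of the masks is needed, because no non-increasing, non-summable step sequence works for all continuously differentiable masks. Given such a sequence, choose $k_j$ with $\sum_{k\le k_j}\alpha_k\ge2^j$, and put
\[
\omega(r)=\sum_{j\ge1}2^{-j}\min\{1,r/\alpha_{k_j}\}.
\]
This is a modulus with $\omega(0)=0$ and $\sum_k\alpha_k\omega(\alpha_k)=\infty$. Theorem~\ref{th:nec}(a) then provides masks $\pm p$ for which the iterates have no limit.

\end{document}
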